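# Bounded Palais–Smale sequences for non-differentiable functions: a proof without deformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candito, Livrea and Motreanu obtained bounded Palais–Smale sequences for the sum of a locally Lipschitz continuous term, depending on a real parameter, and a fixed convex, proper, lower semicontinuous function. Their theorems concern mountain pass levels and finite global infima. They hold for almost every value of the parameter, under a condition of Jeanjean–Toland type on the parameter dependence. We give a short proof of both theorems, based on Ekeland's principle and a finite partition of unity on $[0,1]$. Two of the original assumptions turn out to be unnecessary: the reflexivity of the space, and the requirement that a bounded strip around the level lie in the interior of the domain of the convex term.

*Keywords:* Bounded Palais–Smale sequences; Non-smooth functions; Monotonicity trick; Ekeland's variational principle

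## 1. Introduction

In applications of the Mountain Pass Theorem [1], it is often difficult to show that Palais–Smale sequences are bounded. Struwe [2] saw that one can gain boundedness by letting the functional depend on a parameter and discarding a null set of its values. For $C^1$ functionals, Jeanjean [3] turned this idea into an abstract theorem, Jeanjean and Toland [4] removed the monotone dependence on the parameter, and Schechter and Zou [5] treated functionals bounded below. Candito, Livrea and Motreanu [6] then considered families on a reflexive Banach space $X$ with the following structure.

$(\mathrm H_f)$ $f(x,\lambda)=\Phi(x,\lambda)+\psi(x)$ on $X\times\Lambda$. Here $\Lambda$ is a real interval, each $\Phi(\cdot,\lambda):X\to\mathbf R$ is locally Lipschitz continuous, and $\psi:X\to\mathbf R\cup\{+\infty\}$ is convex, proper and lower semicontinuous.

The proof in [6] builds a pseudo-gradient field as in [7], integrates it, and estimates $f$ along the flow by Lebourg's mean value theorem. To do so, it assumes that the relevant points are interior to $D_\psi:=\{x:\psi(x)<+\infty\}$. The related non-smooth results that we know also rely on deformations. Squassina [8] treats continuous functionals through the quantitative deformation lemma for the weak slope. Byeon, Ikoma, Malchiodi and Mari [9] treat families $\lambda\Psi-\Phi$, with $\Psi$ convex and $\Phi$ of class $C^1$, by refining Szulkin's deformation lemma and iterating the deformations. They remark that the need to compare two values of the parameter seems to prevent the use of Ekeland's principle.

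The purpose of this note is to derive both main results of [6] directly from Ekeland's principle [10]. There is no flow, no iteration and no subdifferential calculus, and neither reflexivity nor the interiority assumption is needed. The parameter serves only to produce one almost optimal path whose points of large norm lie below the minimax level. We freeze the path at those points and apply Ekeland's principle to the rest. If the resulting path contained no almost critical point, a single step along line segments would lower it too much.

Several ingredients are classical. The selection of the path (Proposition 3.1) is the argument of [4], in the form used in [6]. Ekeland's principle on spaces of paths appears in [11], in [12] for locally Lipschitz functions, and in [13] for convex perturbations of $C^1$ functions; the use of segments to control $\psi$ also comes from [13]. Freezing part of a path and gluing descent directions along it are familiar from [14,15], and working in the epigraph from [16]. The statements closest to Lemma 2.1 are the min-max principles of Livrea and Marano [17] and of Arcoya, Bereanu and Torres [18], the latter for $\Phi$ of class $C^1$ and $\psi$ continuous on its domain. What we contribute is the short proof of that lemma, which needs no continuity of $\psi$, and its use for the parametric problem.

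Section 2 contains the lemma. The mountain pass case and the case of functionals bounded below are deduced from it in Sections 3 and 4.

## 2. A localization result

Let $(X,\|\cdot\|)$ be a real Banach space and let $f$ satisfy $(\mathrm H_f)$. In this section $\lambda$ is fixed and omitted from the notation. We write

$$\Phi^0(x;z):=\limsup_{w\to x,\ s\to0^+}\frac{\Phi(w+sz)-\Phi(w)}{s}.$$

A *path* is an element of $C^0([0,1],X)$. This space carries the sup norm $\|\cdot\|_\infty$, and we set $S(\gamma):=\sup_{t\in[0,1]}f(\gamma(t))$.

Two standard facts will be used.

- The function $\Phi^0$ is finite and upper semicontinuous on $X\times X$, and it is convex and positively homogeneous in $z$ [19, Proposition 2.1.1].
- Ekeland's principle [10]: let $(Y,d)$ be a complete metric space, let $J:Y\to\mathbf R\cup\{+\infty\}$ be lower semicontinuous and bounded below, and suppose $\varepsilon>0$ and $J(\gamma)\le\inf J+\varepsilon^2<+\infty$. Then some $\eta\in Y$ satisfies $J(\eta)\le J(\gamma)$, $d(\eta,\gamma)\le\varepsilon$, and $J(\zeta)\ge J(\eta)-\varepsilon\, d(\zeta,\eta)$ for all $\zeta\in Y$.

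**Lemma 2.1.** *Let $\gamma$ be a path, let $T\subseteq[0,1]$ be closed (possibly empty), and let $Y$ be the set of paths that agree with $\gamma$ on $T$. Suppose that $\varepsilon>0$ and the real numbers $a<c$ satisfy*

(a) *$S\ge c$ on $Y$ and $S(\gamma)\le c+\varepsilon^2$;*

(b) *$f\circ\gamma\le a$ on a neighborhood of $T$ in $[0,1]$.*

*Then there exist $t\in[0,1]\setminus T$ and $x\in X$ such that $\|x-\gamma(t)\|\le\varepsilon$, $c\le f(x)\le c+\varepsilon^2$, and*

$$\Phi^0(x;y-x)+\psi(y)-\psi(x)\ge-\varepsilon\|y-x\|\qquad\forall y\in X.\tag{1}$$

**Proof.** The space $Y$ is complete, and $S$ is lower semicontinuous as a supremum of lower semicontinuous functions. Ekeland's principle gives $\eta\in Y$ with $\|\eta-\gamma\|_\infty\le\varepsilon$, $m:=S(\eta)\in[c,c+\varepsilon^2]$, and

$$S(\zeta)\ge m-\varepsilon\|\zeta-\eta\|_\infty\qquad\forall\zeta\in Y.\tag{2}$$

For $(t,y,r)\in[0,1]\times X\times\mathbf R$ put

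$$L(t,y,r):=\Phi(\eta(t))+\Phi^0(\eta(t);y-\eta(t))+r+\varepsilon\|y-\eta(t)\|.$$

This function is upper semicontinuous, and it is convex in $(y,r)$. It suffices to find $t\notin T$ such that

$$L(t,y,\psi(y))\ge m\qquad\forall y\in D_\psi.\tag{3}$$

Indeed, set $x:=\eta(t)\in D_\psi$. The choice $y=x$ in (3) gives $f(x)\ge m$. Hence $f(x)=m$, and (3) becomes (1).

Suppose that (3) fails for every $t\notin T$. We claim that there is a continuous map $(\beta,b):[0,1]\to X\times\mathbf R$ such that, for every $t$,

$$\psi(\beta(t))\le b(t),\qquad L(t,\beta(t),b(t))<m,\qquad \beta(t)=\eta(t)\ \text{ if }t\in T.\tag{4}$$

By the upper semicontinuity of $L$, such a map exists near each $t_0\in[0,1]$:

- If $t_0\notin T$, take the constant map $(y,\psi(y))$, where $y$ violates (3) at $t_0$.
- If $t_0\in T$, take $(\gamma,\,a-\Phi\circ\gamma)$. The first condition in (4) holds near $t_0$ by (b). Since $\gamma=\eta$ on $T$, the third holds too, and the value of $L$ at $t_0$ is $a<m$.

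For each fixed $t$, the conditions (4) define a convex subset of $X\times\mathbf R$. A finite partition of unity therefore glues these maps together, which proves the claim.

The upper semicontinuous function $t\mapsto L(t,\beta(t),b(t))$ attains its maximum, so it is less than $m-\varepsilon\delta$ on $[0,1]$ for some $\delta>0$. Define the continuous maps

$$\rho:=\|\beta-\eta\|+\delta,\qquad v:=\frac{\beta-\eta}{\rho},\qquad q:=\frac{\Phi\circ\eta+b-m}{\rho},$$

where the norm is taken pointwise. Then $\|v\|_\infty<1$ and $v=0$ on $T$. Dividing the inequality $L(t,\beta(t),b(t))-m+\varepsilon\delta<0$ by $\rho(t)$ yields

$$\Phi^0(\eta(t);v(t))+q(t)<-\varepsilon\qquad\forall t\in[0,1].\tag{5}$$

Let $0<s\le\delta$. We have $\eta+sv=(1-s/\rho)\eta+(s/\rho)\beta$ with $0<s/\rho\le1$. The convexity of $\psi$, together with $\psi(\eta)\le m-\Phi(\eta)$ and $\psi(\beta)\le b$, gives pointwise

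$$\psi(\eta+sv)\le\Big(1-\frac s\rho\Big)\big(m-\Phi(\eta)\big)+\frac s\rho\, b=m-\Phi(\eta)+sq.\tag{6}$$

On the other hand $\eta+sv\in Y$, so (2) gives $S(\eta+sv)>m-\varepsilon s$. Choose $t_s$ with $f(\eta(t_s)+sv(t_s))>m-\varepsilon s$. By (6),

$$\frac{\Phi(\eta(t_s)+sv(t_s))-\Phi(\eta(t_s))}{s}+q(t_s)>-\varepsilon.$$

Let $s\to0^+$ along a sequence for which $t_s$ converges to some $t$. Since $\Phi$ is Lipschitz continuous near $\eta(t)$, replacing $v(t_s)$ by $v(t)$ changes the quotient by $o(1)$. The definition of $\Phi^0$ now gives $\Phi^0(\eta(t);v(t))+q(t)\ge-\varepsilon$, contrary to (5). $\square$

**Remark 2.1.** In (4), a competitor is compared with the number $m$ rather than with $f(\eta(t))$. The possibly discontinuous quantity $\psi(\eta(t))$ thus never enters $L$. This is why no assumption on the interior of $D_\psi$ is required.

## 3. The mountain pass case

Given $v_0,v_1\in D_\psi$, let $\Gamma$ be the set of paths $\gamma$ with $\gamma(0)=v_0$ and $\gamma(1)=v_1$, and put

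$$c_\lambda:=\inf_{\gamma\in\Gamma}\ \sup_{t\in[0,1]}f(\gamma(t),\lambda).$$

These levels are finite, because $c_\lambda\ge f(v_0,\lambda)$ and $f(\cdot,\lambda)$ is bounded above on the segment $[v_0,v_1]$. For $\lambda\in\Lambda$ other than the left endpoint, define

$$M(\lambda):=\liminf_{\mu\to\lambda^-}\frac{c_\mu-c_\lambda}{\lambda-\mu},$$

and let $D$ be the set of those $\lambda$ for which $M(\lambda)<+\infty$. The value $M(\lambda)=-\infty$ is allowed.

As observed in [4,6], $D$ has full measure in $\Lambda$. Indeed, by the Denjoy–Young–Saks theorem [20, Chapter IX], an arbitrary real function can have left derivative $-\infty$ only on a null set. The proofs below do not use this fact.

We keep the first two hypotheses of [6].

$(\mathrm i_1)$ $\max\{f(v_0,\lambda),f(v_1,\lambda)\}<c_\lambda$ for all $\lambda\in\Lambda$.

$(\mathrm i_2)$ To each $\lambda\in D$ there corresponds $k=k(\lambda)>0$ with the following property. If $\lambda_n\uparrow\lambda$ in $\Lambda$, $x_n\in X$, the sequences $-f(x_n,\lambda)$ and $f(x_n,\lambda_n)$ are bounded above, and

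$$\limsup_{n\to\infty}\frac{\Phi(x_n,\lambda_n)-\Phi(x_n,\lambda)}{\lambda-\lambda_n}\le M(\lambda)+1,$$

then $\|x_n\|\le k$ for all large $n$, and $\liminf_{n\to\infty}[\Phi(x_n,\lambda)-\Phi(x_n,\lambda_n)]\le0$.

The definitions of $c_\lambda$, $M$, $D$ and condition $(\mathrm i_2)$ make sense for any family of paths whose levels $c_\lambda$ are all finite. With Section 4 in view, we state the next result in this generality.

**Proposition 3.1.** *Let $\Gamma$ be any such family, and assume $(\mathrm H_f)$ and $(\mathrm i_2)$. For every $\lambda\in D$ and $\varepsilon>0$ there exist $\gamma\in\Gamma$ and $a<c_\lambda$ such that*

$$\sup_{t\in[0,1]}f(\gamma(t),\lambda)\le c_\lambda+\varepsilon^2,\qquad f(\gamma(t),\lambda)\le a\ \text{ whenever }\|\gamma(t)\|>k.\tag{7}$$

**Proof.** Take $\lambda_n\uparrow\lambda$ with $(c_{\lambda_n}-c_\lambda)/(\lambda-\lambda_n)\to M(\lambda)$. Since $M(\lambda)<+\infty$, we have $\limsup_n c_{\lambda_n}\le c_\lambda$. Put $h_n:=(\lambda-\lambda_n)/2$, choose $\gamma_n\in\Gamma$ with $f(\cdot,\lambda_n)<c_{\lambda_n}+h_n$ along $\gamma_n$, and set

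$$H_n:=\{x\in\gamma_n([0,1]):f(x,\lambda)>c_\lambda-h_n\}.$$

This subset of $D_\psi$ is nonempty by the definition of $c_\lambda$. For any choice of $x_n\in H_n$, the sequences $-f(x_n,\lambda)$ and $f(x_n,\lambda_n)$ are bounded above, and

$$\frac{\Phi(x_n,\lambda_n)-\Phi(x_n,\lambda)}{\lambda-\lambda_n}=\frac{f(x_n,\lambda_n)-f(x_n,\lambda)}{\lambda-\lambda_n}<\frac{c_{\lambda_n}-c_\lambda}{\lambda-\lambda_n}+1.$$

So $(\mathrm i_2)$ applies to every such choice. We make two of them.

First, take $x_n$ of norm greater than $k$ whenever $H_n$ contains such a point. It follows that, for all large $n$, every point of $H_n$ has norm at most $k$.

Second, let $m_n:=\sup_t f(\gamma_n(t),\lambda)\ge c_\lambda$. This number is finite, because $\Phi(\cdot,\lambda)-\Phi(\cdot,\lambda_n)$ is bounded along $\gamma_n$. Take $x_n$ on $\gamma_n$ with $f(x_n,\lambda)>m_n-h_n$. Then $x_n\in H_n$ and

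$$m_n<c_{\lambda_n}+2h_n+[\Phi(x_n,\lambda)-\Phi(x_n,\lambda_n)],$$

whence $\liminf_n m_n\le c_\lambda$.

Thus (7) holds with $\gamma=\gamma_n$ and $a=c_\lambda-h_n$ for a suitable large $n$. $\square$

We return to the paths joining $v_0$ to $v_1$. The following result contains [6, Theorem 3.3].

**Theorem 3.2.** *Let $X$ be a real Banach space, let $v_0,v_1\in D_\psi$, and assume $(\mathrm H_f)$, $(\mathrm i_1)$ and $(\mathrm i_2)$. For every $\lambda\in D$ there is a sequence $\{x_n\}\subseteq D_\psi$ with $\limsup_n\|x_n\|\le k(\lambda)$ such that*

$(\mathrm j_1)$ *$f(x_n,\lambda)\to c_\lambda$;*

$(\mathrm j_2)$ *$\Phi^0_x(x_n,\lambda;y-x_n)+\psi(y)-\psi(x_n)\ge-\varepsilon_n\|y-x_n\|$ for all $y\in X$ and $n\in\mathbf N$, with $\varepsilon_n\to0^+$.*

*Here $\Phi^0_x(\cdot,\lambda;\cdot)$ is the generalized directional derivative of $\Phi(\cdot,\lambda)$.*

**Proof.** Fix $\lambda\in D$ and $\varepsilon>0$, and take $\gamma$ and $a$ from Proposition 3.1. By $(\mathrm i_1)$ we may increase $a$ so that $\max\{f(v_0,\lambda),f(v_1,\lambda)\}\le a<c_\lambda$. Reparametrize $\gamma$ so that it is constant near $0$ and near $1$; this does not affect (7). Then $f(\gamma(\cdot),\lambda)\le a$ on a neighborhood of the closed set

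$$T:=\{0,1\}\cup\{t\in[0,1]:\|\gamma(t)\|\ge k+\varepsilon\}.$$

Every path that agrees with $\gamma$ on $T$ belongs to $\Gamma$, so Lemma 2.1 applies with $c=c_\lambda$. It gives a point $x$ that satisfies (1) and $c_\lambda\le f(x,\lambda)\le c_\lambda+\varepsilon^2$. This point lies within $\varepsilon$ of $\gamma(t)$ for some $t\notin T$, so $\|x\|\le k+2\varepsilon$. Taking $\varepsilon=\varepsilon_n=1/n$ gives the required sequence. $\square$

**Remark 3.1.** In [6, Theorem 3.3] it is also assumed that $X$ is reflexive and that, for each $\lambda\in D$ and some $\varepsilon_0>0$,

$$\{x:\|x\|\le k+1,\ |f(x,\lambda)-c_\lambda|\le\varepsilon_0\}\subseteq\operatorname{int}(D_\psi).$$

The set on the left contains $x_n$ for large $n$, so this assumption excludes every $\psi$ whose domain has empty interior. An example is the indicator function of the cone of nonnegative functions in $H^1_0(\Omega)$. Theorem 3.2 admits such terms.

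## 4. The case of functionals bounded below

We now replace $(\mathrm i_1)$ by

$(\mathrm i_1')$ $\alpha_\lambda:=\inf_X f(\cdot,\lambda)>-\infty$ for all $\lambda\in\Lambda$.

Define $\tilde M$ and $\tilde D$ like $M$ and $D$, with $\alpha_\lambda$ in place of $c_\lambda$. As before, $\tilde D$ has full measure in $\Lambda$. Let $(\mathrm i_2')$ denote condition $(\mathrm i_2)$ with $\tilde D,\tilde M,\tilde k$ in place of $D,M,k$. The next result contains [6, Theorem 4.3], again without reflexivity or the interiority assumption.

**Theorem 4.1.** *Let $X$ be a real Banach space, and assume $(\mathrm H_f)$, $(\mathrm i_1')$ and $(\mathrm i_2')$. For every $\lambda\in\tilde D$ there is a sequence $\{x_n\}\subseteq D_\psi$ with $\limsup_n\|x_n\|\le\tilde k(\lambda)$ that satisfies $f(x_n,\lambda)\to\alpha_\lambda$ and $(\mathrm j_2)$.*

**Proof.** The levels of the family of constant paths are the numbers $\alpha_\lambda$. Given $\varepsilon>0$, Proposition 3.1 therefore yields a constant path $\gamma\equiv u$ and $a<\alpha_\lambda$ satisfying (7), with $\alpha_\lambda,\tilde k$ in place of $c_\lambda,k$. Since $f(u,\lambda)\ge\alpha_\lambda>a$, we have $\|u\|\le\tilde k$. Lemma 2.1, with $T=\emptyset$ and $c=\alpha_\lambda$, gives a point $x$ satisfying (1), $\|x\|\le\tilde k+\varepsilon$ and $\alpha_\lambda\le f(x,\lambda)\le\alpha_\lambda+\varepsilon^2$. Take $\varepsilon=\varepsilon_n=1/n$. $\square$

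## References

[1] A. Ambrosetti, P.H. Rabinowitz, Dual variational methods in critical point theory and applications, J. Funct. Anal. 14 (1973) 349–381.

[2] M. Struwe, The existence of surfaces of constant mean curvature with free boundaries, Acta Math. 160 (1988) 19–64.

[3] L. Jeanjean, On the existence of bounded Palais–Smale sequences and application to a Landesman–Lazer-type problem set on $\mathbf R^N$, Proc. Roy. Soc. Edinburgh Sect. A 129 (1999) 787–809.

[4] L. Jeanjean, J.F. Toland, Bounded Palais–Smale mountain-pass sequences, C. R. Acad. Sci. Paris 327 (1998) 23–28.

[5] M. Schechter, W. Zou, On functionals bounded below, Funct. Anal. Appl. 37 (2003) 142–146.

[6] P. Candito, R. Livrea, D. Motreanu, Bounded Palais–Smale sequences for non-differentiable functions, Nonlinear Anal. 74 (2011) 5446–5454.

[7] S.A. Marano, D. Motreanu, A deformation theorem and some critical point results for non-differentiable functions, Topol. Methods Nonlinear Anal. 22 (2003) 139–158.

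[8] M. Squassina, On Struwe–Jeanjean–Toland monotonicity trick, arXiv:1010.5410.

[9] J. Byeon, N. Ikoma, A. Malchiodi, L. Mari, Compactness via monotonicity in nonsmooth critical point theory, with application to Born–Infeld type equations, arXiv:2406.14853.

[10] I. Ekeland, On the variational principle, J. Math. Anal. Appl. 47 (1974) 324–353.

[11] J.-P. Aubin, I. Ekeland, Applied Nonlinear Analysis, Wiley, New York, 1984.

[12] S. Shi, Ekeland's variational principle and the mountain pass lemma, Acta Math. Sinica (N.S.) 1 (1985) 348–355.

[13] A. Szulkin, Minimax principles for lower semicontinuous functions and applications to nonlinear boundary value problems, Ann. Inst. H. Poincaré Anal. Non Linéaire 3 (1986) 77–109.

[14] N. Ghoussoub, D. Preiss, A general mountain pass principle for locating and classifying critical points, Ann. Inst. H. Poincaré Anal. Non Linéaire 6 (1989) 321–330.

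[15] H. Brezis, L. Nirenberg, Remarks on finding critical points, Comm. Pure Appl. Math. 44 (1991) 939–963.

[16] M. Degiovanni, M. Marzocchi, A critical point theory for nonsmooth functionals, Ann. Mat. Pura Appl. 167 (1994) 73–100.

[17] R. Livrea, S.A. Marano, Existence and classification of critical points for nondifferentiable functions, Adv. Differential Equations 9 (2004) 961–978.

[18] D. Arcoya, C. Bereanu, P.J. Torres, Critical point theory for the Lorentz force equation, Arch. Ration. Mech. Anal. 232 (2019) 1685–1724.

[19] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[20] S. Saks, Theory of the Integral, 2nd ed., Monografie Matematyczne, vol. 7, Warsaw, 1937.
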